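# Exact and Rényi Channel Resolvability with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal noiseless feedback is known not to lower the rate of randomness needed to approximate an i.i.d. channel output in Kullback–Leibler divergence. We show that it can lower this rate under stricter criteria, and we determine by how much. We consider block codes over a memoryless channel with a finite output alphabet and a finite or compact input alphabet, and any reference measure induced by some input distribution. We give a single-letter formula for the optimal normalized Rényi divergence, for every order $q\in(1,\infty]$ and every positive rate. We also give one for the least entropy rate of a seed, not necessarily uniform, that produces an *exactly* i.i.d. output. The latter is expressed through fractional packing programs whose order-zero case is the program in Shannon's zero-error feedback capacity. For finite input alphabets and finite $q>1$, we characterize when feedback helps. Finally, we compute the exact common information of the doubly symmetric binary source when the terminals see each other's past outputs. For crossover probability at most $1/20$ it equals Wyner's common information, which is unattainable without feedback.

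## I. Introduction

Consider a memoryless channel $P_{V|U}:\mathcal U\to\mathcal V$ and a reference measure $P_V$ on $\mathcal V$. Assume that the set $\mathcal P$ of input distributions inducing $P_V$ is not empty. An encoder holding a random seed has to drive the channel so that its output $V^n$ resembles a sample from the product measure $P_V^n$. If resemblance is measured by Kullback–Leibler divergence or total variation, the least rate of the seed, called the *resolution* of the channel, is [1]–[3]

$$I^*\triangleq\min_{P_U\in\mathcal P}I(U;V).$$

These criteria permit some output strings to be far more likely than they should be. Two stricter criteria have therefore been studied. One uses the Rényi divergence $D_q$ of order $q>1$ [4], [5]. The other demands $P_{V^n}=P_V^n$ [6], [7]. We state both for an encoder that may observe the past outputs.

**Definition 1.** A *feedback code* of block-length $n$ consists of a seed $W$ with a countable alphabet $\mathcal W$ and deterministic maps $\mathscr E_i:\mathcal W\times\mathcal V^{i-1}\to\mathcal U$, $1\le i\le n$. The channel inputs are $U_i=\mathscr E_i(W,V^{i-1})$. It is an *$(n,k)$ code*, of rate $\frac kn\log2$, if $W$ is uniform on $\{0,1\}^k$.

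**Definition 2.** The *order-$q$ resolution* is the infimum of $\limsup_n\frac kn\log 2$ over sequences of $(n,k)$ codes with $D_q(P_{V^n}\|P_V^n)\to0$. The *exact resolution* is the infimum of $\limsup_n\frac1nH(W)$ over sequences of codes with $P_{V^n}=P_V^n$.

Measured in bits, $H(W)$ is within two of the least average number of coin-flips that generate $W$ [8].

Without feedback, that is, when $\mathscr E_i$ ignores $V^{i-1}$, the order-$q$ resolution is known. Write $D_q(u)\triangleq D_q(P_{V|U=u}\|P_V)$.

**Theorem 1** (Yu and Tan [4], Yu [5]). *For finite alphabets and $q\in(1,\infty]$, the order-$q$ resolution without feedback is*

$$R_q^{\rm nf}\triangleq\min_{P_U\in\mathcal P}\sum_uP_U(u)D_q(u).$$

Exactness can cost much more. If the rows of the channel matrix are linearly independent, a code without feedback must have an i.i.d. input in order to have an i.i.d. output. It then needs rate $H(U)$, however noisy the channel is (cf. [7]).

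Resolvability with feedback was introduced by Bastani Parizi and Telatar [9], who were guided by the analogy with channel coding. They proved that feedback leaves the resolution $I^*$ unchanged, as it does the capacity. Over the binary symmetric channel (BSC) with a uniform reference measure, they also showed that variable-length feedback codes beat the random coding exponent. Channel coding has a third classical feedback theorem: Shannon [10] showed that feedback can raise the *zero-error* capacity, and found a single-letter formula for the result. This suggests asking whether feedback changes the resolution itself once the criterion is strict.

In this work we answer this question for block codes. We determine the order-$q$ resolution with feedback for all $q\in(1,\infty]$, together with the optimal normalized divergence below it (Theorem 2), and we determine the exact resolution (Theorem 3). To our knowledge neither quantity was known. Theorems 4 and 5 show that feedback can remove the entire cost of the stricter criterion.

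## II. Preliminaries

### A. Notation

Logarithms are natural and rates are in nats. The alphabet $\mathcal V$ is finite. The alphabet $\mathcal U$ is finite or, more generally, a compact metric space on which $u\mapsto P_{V|U=u}$ is continuous. Input distributions have finite support. We take $P_V$ to be positive on $\mathcal V$. This loses nothing, since under our criteria an input that can produce a letter of $P_V$-measure zero is unusable. Put

$$L_u(v)\triangleq\frac{P_{V|U}(v|u)}{P_V(v)},\qquad \Lambda\triangleq\frac1{\min_vP_V(v)},$$

so that $0\le L_u\le\Lambda$. We write $D(u)\triangleq D(P_{V|U=u}\|P_V)$ and fix a distribution $P^*\in\mathcal P$ attaining $I^*$.

For a function $g$ on $\mathcal V^i$, $\langle g\rangle$ is its mean under $P_V^i$. We set $\|g\|_\alpha\triangleq\langle|g|^\alpha\rangle^{1/\alpha}$ and $\|g\|_\infty\triangleq\max|g|$. Let $q'\triangleq q/(q-1)$, with $q'=1$ for $q=\infty$. With $Z_i\triangleq P_{V^i}/P_V^i$, the Rényi divergence is

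$$D_q(P_{V^n}\|P_V^n)=q'\log\|Z_n\|_q. \tag{1}$$

The Rényi entropy is $H_s(W)\triangleq\frac1{1-s}\log\sum_wP_W(w)^s$. For $s>1$ it is at most $H(W)$.

### B. Single-Letter Quantities

For an input distribution $P$ and $s\ge1$, let

$$G_{P,s}(v)\triangleq\sum_uP(u)L_u(v)^s.$$

Thus $P\in\mathcal P$ if and only if $G_{P,1}\equiv1$. For $q\in(1,\infty]$ and finite $s$ with $1<s\le q$, define

$$r_q(s)\triangleq\frac1{s-1}\min_P\log\|G_{P,s}\|_{q/s}. \tag{2}$$

The minimum is over *all* input distributions, not only those in $\mathcal P$. It is attained, because the convex hull of a compact subset of $\mathbb R^{\mathcal V}$ is compact. Since $\langle G_{P,s}\rangle\ge1$ and $G_{P^*,s}\le\Lambda^{s-1}$, we have $0\le r_q(s)\le\log\Lambda$. Related mixed norms appear in the two-parameter Rényi information of [11].

With suprema over the same range of $s$, let

$$R_q\triangleq\sup_s r_q(s),\qquad \Delta_q(R)\triangleq\sup_s\frac{s-1}{s}\,[r_q(s)-R]. \tag{3}$$

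The function $\Delta_q$ is non-negative (let $s\downarrow1$), non-increasing and continuous. It vanishes exactly when $R\ge R_q$.

Finally, let $\mathcal U_0$ be the set of inputs that have positive probability under some $P\in\mathcal P$. The *fractional packing number of order $s$* is

$$\omega(s)\triangleq\max\Big\{\sum_uc_u:\ \sum_uc_uP_{V|U}(v|u)^s\le P_V(v)^s\ \text{ for all }v\Big\}, \tag{4}$$

where $c\ge0$ is finitely supported on $\mathcal U_0$.

## III. Results

**Theorem 2.** *Let $q\in(1,\infty]$ and $\frac{k_n}n\log2\to R>0$. With the infimum taken over $(n,k_n)$ feedback codes,*

$$\lim_{n\to\infty}\frac1n\inf D_q(P_{V^n}\|P_V^n)=q'\Delta_q(R).$$

*If $R>R_q$, the infimum itself tends to zero exponentially fast. In particular, the order-$q$ resolution with feedback is $R_q$.*

**Theorem 3.** *The exact resolution with feedback is*

$$R_{\rm ex}\triangleq\sup_{s>1}\frac{\log\omega(s)}{1-s}. \tag{5}$$

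*Moreover, at every block-length, a feedback code with $P_{V^n}=P_V^n$ has $H(W)\ge nR_{\rm ex}$.*

*Remark.* Let $\mathcal U_0=\mathcal U$ be finite, and put $s=0$ with the convention $0^0=0$. Then $\frac{\log\omega(s)}{1-s}$ is Shannon's formula for the zero-error feedback capacity, valid whenever that capacity is positive [10]. One function therefore governs both zero-error problems.

*Example.* For a BSC with crossover probability $p<\frac12$ and uniform $P_V$, we have $\omega(s)=2^{1-s}/(p^s+(1-p)^s)$. Feedback lowers the exact resolution from $\log2$ to $\log(2(1-p))$.

*Example.* Take the Z-channel that maps $1$ to $0$ with probability $\frac12$, and let $P_V$ be induced by $P_U(1)=0.1$. Then $\omega(s)=0.95^s+0.1^s-0.05^s$, and for $s\ge1$,

$$\frac{\omega\omega''-\omega'^2}{0.095^s}=\log^29.5-2^{-s}\log^219-19^{-s}\log^22>0.$$

So $\log\omega$ is convex and $R_{\rm ex}=-\omega'(1)=I(U;V)\approx0.129$. With feedback, exactness is free here. Without feedback it requires $H(U)\approx0.325$.

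The next theorem compares Theorems 1 and 2.

**Theorem 4.** *Let $\mathcal U$ be finite.*

*(a) For $1<q<\infty$, put $R_q^-\triangleq\max\{I^*,\min_uD_q(u)\}$. Then $R_q^-\le R_q\le R_q^{\rm nf}$. Feedback strictly lowers the order-$q$ resolution if and only if $R_q^-<R_q^{\rm nf}$.*

*(b) If $\min_uD(u)<I^*$, there is $q^*>1$ such that $R_q=I^*$ for all $q\in(1,q^*]$.*

*Remark.* For a binary-input channel with $I^*>0$, the hypothesis of (b) holds unless $P_V$ is the capacity-achieving output distribution. In contrast, $R_q^{\rm nf}>I^*$ for every $q>1$ whenever $I^*>0$ and all transition probabilities are positive.

Compact input alphabets let us treat Wyner's original problem [1] with feedback. Two terminals share $W$ and wish to generate i.i.d. copies of a finite-valued pair $V=(X,Y)$. At time $i$ both know $(W,X^{i-1},Y^{i-1})$, and given this they draw $X_i$ and $Y_i$ independently. This is the channel whose input is a pair of marginals and whose output law is their product. Its $I^*$ is Wyner's common information. Theorems 2 and 3 thus give the feedback versions of the Rényi (order $q>1$) and exact common informations of every finite source.

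**Theorem 5.** *Let $X,Y$ be uniform on $\{\pm1\}$ with $\Pr\{X\ne Y\}=p\in(0,\frac12)$, and let $J\triangleq\log\frac{1-p}p$. The exact common information with feedback is*

$$\sup_{0<t<1}\frac1{t-1}\log\Big[p+p\cosh\big(t\operatorname{arccosh}e^{J/t}\big)\Big]. \tag{6}$$

*For $p\le\frac1{20}$ it equals Wyner's common information.*

*Remark.* Without feedback, the exact common information exceeds Wyner's for every $p\in(0,\frac12)$ [7]. Some restriction on $p$ is needed with feedback too. At $p=\frac14$, the choice $t=\frac12$ in (6) gives about $0.4239$, while Wyner's value is about $0.4225$.

## IV. Proofs

Given a code and an output string $v^i$, define the weight of the seed value $w$ as

$$\pi_i(w)\triangleq P_W(w)\prod_{j\le i}L_{\mathscr E_j(w,v^{j-1})}(v_j),\qquad\text{so that}\quad Z_i=\sum_w\pi_i(w).$$

Each power sum $\sum_w\pi_i(w)^s$ yields a converse bound. The difficulty in achievability is that different values of $s$ call for different input distributions. We resolve it with a single potential whose local exponent $s$ increases very slowly with the weight. Each seed value then uses the distribution that is best for its own exponent.

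Tracking a weight for each message is classical in feedback coding [12], [13]. Meeting a family of constraints at once is in the spirit of Blackwell's approachability theorem [14], and our normalization is modeled on the Luxemburg norm of an Orlicz space.

### A. Proof of Theorem 2: Converse

**Lemma 1.** *For every feedback code, every $q\in(1,\infty]$ and every finite $s\in(1,q]$,*

$$D_q(P_{V^n}\|P_V^n)\ge q'\,\frac{s-1}s\,[\,nr_q(s)-H_s(W)\,].$$

*Proof.* Let $S_i\triangleq\sum_w\pi_i(w)^s$ and fix $v^i$. If $S_i(v^i)>0$, then $S_{i+1}(v^i,\cdot)/S_i(v^i)$ is an average of functions $L_u^s$. It lies in their compact convex hull, so by (2) its $q/s$-norm is at least $e^{(s-1)r_q(s)}$. Taking the norm over $v^i$ as well gives

$$\|S_{i+1}\|_{q/s}\ge e^{(s-1)r_q(s)}\|S_i\|_{q/s}.$$

Now $S_0=e^{-(s-1)H_s(W)}$. Also $Z_n^s\ge S_n$, so $\|Z_n\|_q^s\ge\|S_n\|_{q/s}$. The claim follows from (1). ∎

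For an $(n,k)$ code, $H_s(W)=k\log2$. Optimizing over $s$ gives $D_q(P_{V^n}\|P_V^n)\ge nq'\Delta_q(\frac kn\log2)$, which is the converse. We also need the behavior of (2) near $s=1$.

**Lemma 2.** *For every $q\in(1,\infty]$, $R_q\ge I^*$. If $q<\infty$, then as $s\downarrow1$,*

$$\log\|G_{P^*,s}\|_{q/s}\le(s-1)I^*+O((s-1)^2). \tag{7}$$

*Proof.* Let $P_s$ attain (2) and put $m_s\triangleq G_{P_s,1}$. Then $\langle m_s\rangle=1$. Jensen's inequality gives $m_s^s\le G_{P_s,s}$, and hence $\|m_s\|_q^s\le\Lambda^{s-1}$. Every limit point of $m_s$ as $s\downarrow1$ thus has mean one and $q$-norm one, so $m_s\to1$. Again by Jensen's inequality,

$$r_q(s)\ge\frac{\log\langle G_{P_s,s}\rangle}{s-1}\ge\sum_uP_s(u)D(u).$$

The pairs $(G_{P,1},\sum_uP(u)D(u))$ form a compact set. When the first entry is $1$, the second is at least $I^*$. Hence $\liminf_{s\downarrow1}r_q(s)\ge I^*$.

For (7), write $G_{P^*,s}=1+(s-1)d+O((s-1)^2)$, where $d\triangleq\sum_uP^*(u)L_u\log L_u$ has mean $I^*$. Then bound the $q/s$-norm by the $q$-norm and expand. ∎

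### B. Proof of Theorem 2: Achievability

Fix $\rho\ge0$ and $\gamma>0$, and put $\Delta\triangleq\Delta_q(\rho)$ and $\bar\rho\triangleq\rho+2\gamma$. We abbreviate $\lambda=s-1$. By (3), for all finite $s\in(1,q]$,

$$\min_P\|G_{P,s}\|_{q/s}\le e^{\lambda\rho+s\Delta}. \tag{8}$$

We first choose an input distribution for each exponent. It is essential that the choice be deterministic for large exponents.

**Lemma 3.** *There are finite constants $1<s_1<\sigma\le q$ and $0<\beta\le e^\Delta\le B$ with the following property. For each $s\in(1,\sigma)$ there are an input distribution $P_s$ and a function $b_s:\mathcal V\to[\beta,B]$ such that*

$$\|b_s\|_q\le e^\Delta,\qquad G_{P_s,s}\le e^{\lambda(\rho+\gamma)}\,b_s^{\,s}, \tag{9}$$

*and $P_s$ is a point mass when $s\ge s_1$. If $q=\infty$, one may take $b_s\equiv e^\Delta$.*

*Proof.* Let $q=\infty$ and $b_s\equiv e^\Delta$. A minimizer $P$ in (8) satisfies (9). Summing over $v$ gives

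$$\sum_uP(u)\|L_u\|_\infty^s\le|\mathcal V|e^{\lambda\rho+s\Delta}.$$

So some point mass satisfies (9) once $\lambda\gamma\ge\log|\mathcal V|$. Take $s_1=2+\gamma^{-1}\log|\mathcal V|$ and $\sigma=s_1+1$.

Now let $q<\infty$ and $\sigma=q$. Either $\Delta>0$, or $\rho\ge R_q\ge I^*$. In both cases (7) provides $s_0\in(1,q)$ such that $\|G_{P^*,s}\|_{q/s}\le e^{\lambda(\rho+\gamma)+s\Delta}$ for $s\le s_0$. For these $s$ take

$$P_s=P^*,\qquad b_s^{\,s}=e^{-\lambda(\rho+\gamma)}G_{P^*,s},$$

and note that $G_{P^*,s}\ge1$ by Jensen's inequality.

At $s=q$ the norm in (8) is linear in $P$, so a point mass minimizes it. By continuity there is $s_1\in(s_0,q)$ such that, for $s\in[s_1,q)$, this point mass satisfies

$$\|G_{P,s}\|_{q/s}\le e^{\lambda(\rho+\gamma/2)+s\Delta}. \tag{10}$$

Let $P_s$ be this point mass for $s\ge s_1$, and a minimizer in (8) for $s_0<s<s_1$. Then $P_s$ satisfies (10) for all $s\in(s_0,q)$. For these $s$ take

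$$b_s^{\,s}=e^{-\lambda(\rho+\gamma)}(G_{P_s,s}+\epsilon),\qquad\epsilon\triangleq(s_0-1)\gamma/2.$$

Since $1+\epsilon\le e^{\lambda\gamma/2}$ and the right side of (10) is at least one, the triangle inequality gives $\|b_s\|_q^s\le e^{s\Delta}$. In all ranges we may take $\beta=e^{-q(\rho+\gamma)}\min\{1,\epsilon\}$ and $B=\Lambda e^\Delta$. ∎

Put $\kappa\triangleq\sigma-1$. For $\eta\in(0,1]$ and $x\ge0$, define

$$\varphi(x)\triangleq(1+x^\eta)^{\kappa/\eta},\qquad f(x)\triangleq x\varphi(x),\qquad\lambda(x)\triangleq\frac{\kappa x^\eta}{1+x^\eta}.$$

For small $\eta$, the potential $f$ behaves near $x$ like the power $1+\lambda(x)$. The error below is proportional to $\lambda(x)$, which matters because the slack available to absorb it is also proportional to $\lambda(x)$.

**Lemma 4.** *Given $Y<\infty$ and $\delta>0$, all sufficiently small $\eta$ satisfy*

$$f(xy)\le f(x)\big[y^{1+\lambda(x)}+\delta\lambda(x)\big]\qquad\text{for all }x>0,\ 0\le y\le Y.$$

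*Proof.* The case $y=0$ is trivial. Otherwise let $\lambda=\lambda(x)$ and $\ell\triangleq(y^\eta-1)/\eta$, so that $\log y\le\ell\le y-1$. Then

$$\frac{f(xy)}{f(x)}=y\Big(1+\frac{\eta\lambda\ell}\kappa\Big)^{\kappa/\eta}\le ye^{\lambda\ell}\le y^{1+\lambda}+\lambda e^{\kappa Y}y(\ell-\log y).$$

By Taylor's theorem, $\ell-\log y\le\frac\eta2\max\{1,Y\}\log^2y$. Since $y\log^2y$ is bounded on $(0,Y]$, the claim follows. ∎

Fix any $\eta$ small enough for Lemma 4 with

$$Y=\Lambda/\beta,\qquad\delta=\gamma e^{-\kappa\gamma-\bar\rho}(\beta/B)^\sigma.$$

The next lemma describes one channel use.

**Lemma 5.** *There is a constant $C>0$ with the following property. For every finite family of numbers $x_w\ge0$, there are inputs $u_w$ and a function $b:\mathcal V\to[\beta,B]$ with $\|b\|_q\le e^\Delta$ such that, for every $v$,*

$$e^{\bar\rho}\sum_wf\Big(x_w\frac{e^{-\bar\rho}L_{u_w}(v)}{b(v)}\Big)\le\sum_wf(x_w)+C, \tag{11}$$

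$$\Big|\sum_{w:\,x_w>0}x_w\big[L_{u_w}(v)-G_{P_{s_w},1}(v)\big]\Big|\le C, \tag{12}$$

*where $s_w\triangleq1+\lambda(x_w)$. If $q=\infty$, one may take $b\equiv e^\Delta$.*

*Proof.* Indices with $x_w=0$ contribute nothing and may be given any input. We discard them and assume that some index remains.

First draw $u_w$ at random from $P_{s_w}$. Let $s=s_w$ and $\lambda=s-1$. For any value $b(v)\in[\beta,B]$,

$$
\begin{aligned}
e^{\bar\rho}\,\mathbb E f\Big(x_w\frac{e^{-\bar\rho}L_{u_w}(v)}{b(v)}\Big)
&\overset{(a)}\le f(x_w)\Big[e^{-\lambda\bar\rho}\frac{G_{P_s,s}(v)}{b(v)^s}+e^{\bar\rho}\delta\lambda\Big]\\
&\overset{(b)}\le f(x_w)\Big[e^{-\lambda\gamma}\Big(\frac{b_s(v)}{b(v)}\Big)^s+\lambda\gamma e^{-\kappa\gamma}\Big(\frac\beta B\Big)^\sigma\Big]\\
&\overset{(c)}\le f(x_w)\Big(\frac{b_s(v)}{b(v)}\Big)^s.
\end{aligned}\tag{13}
$$

Here (a) is Lemma 4, (b) is (9), and (c) uses $1-e^{-\lambda\gamma}\ge\lambda\gamma e^{-\kappa\gamma}$.

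If $q=\infty$, take $b\equiv e^\Delta$. If $q<\infty$, take

$$b(v)^q\triangleq\frac{\sum_ws_wf(x_w)\,b_{s_w}(v)^q}{\sum_ws_wf(x_w)}.$$

The averaging weights do not depend on $v$, so $\beta\le b\le B$ and $\|b\|_q\le e^\Delta$. Because $s_w\le q$, we have $z^{s_w}\le1+\frac{s_w}q(z^q-1)$ for $z\ge0$. In either case, therefore,

$$\sum_wf(x_w)\Big(\frac{b_{s_w}(v)}{b(v)}\Big)^{s_w}\le\sum_wf(x_w).$$

By (13), the left side of (11) has mean at most $\sum_wf(x_w)$. The sum in (12) has mean zero.

We remove the randomness by the Shapley–Folkman argument [15]. Keep $b$ fixed, and let $N$ be the number of indices. Consider all families of distributions $(\tilde P_w)$, with $\tilde P_w$ supported within the support of $P_{s_w}$, that leave the above $2|\mathcal V|$ means unchanged. They form a non-empty polytope, described by non-negativity and $N+2|\mathcal V|$ linear equations. A vertex has at most $N+2|\mathcal V|$ non-zero coordinates. At a vertex, then, all but at most $2|\mathcal V|$ of the $\tilde P_w$ are point masses.

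Choose each $u_w$ in the support of $\tilde P_w$. An exceptional index must have $s_w<s_1$ by Lemma 3. Hence $x_w<\bar x$, where $\bar x$ is the finite solution of $1+\lambda(\bar x)=s_1$. Each of the sums thus differs from its mean by at most

$$C\triangleq2|\mathcal V|\max\{e^{\bar\rho}f(\bar xY),\ \bar x\Lambda\}.\qquad∎$$

*Proposed Sequence of Codes:* Let $M=2^k\ge e^{n(\rho+4\gamma)}$. The encoder keeps a score $x_i(w)$ for each of the $M$ seed values, starting from $x_0(w)=\xi\triangleq e^{-n\gamma}$. At time $i+1$ it proceeds as follows.

1. It applies Lemma 5 to the scores $x_i(w)$, with a fixed rule for making the choices. This yields inputs $u_w$ and a function $b^{(i+1)}$.
2. It transmits $u_W$ and observes $v_{i+1}$.
3. For every $w$, it sets $x_{i+1}(w)=x_i(w)\,e^{-\bar\rho}L_{u_w}(v_{i+1})/b^{(i+1)}(v_{i+1})$.

The scores $x_i$, the list $(u_w)$ and the function $b^{(i+1)}$ depend only on $v^i$. This is therefore an $(n,k)$ feedback code.

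Let $a_i\triangleq e^{i\bar\rho}/(M\xi)$, and note that $a_i\le e^{-n\gamma}$ for $i\le n$. By construction,

$$\pi_i(w)=a_ix_i(w)\prod_{j\le i}b^{(j)}(v_j). \tag{14}$$

Put $\Phi_i\triangleq a_i\sum_wf(x_i(w))$. Then $\Phi_0=\varphi(\xi)$, and (11) gives $\Phi_{i+1}\le\Phi_i+Ca_i$. So, for *every* output string and all $i\le n$,

$$\Phi_i\le1+\varepsilon_n,\qquad\varepsilon_n\triangleq\varphi(e^{-n\gamma})-1+nCe^{-n\gamma}. \tag{15}$$

The sequence $\varepsilon_n$ decays exponentially.

Since $x\le f(x)$, (14) and (15) give $Z_n\le(1+\varepsilon_n)\prod_jb^{(j)}(v_j)$. Taking the $q$-norm over $v_n,v_{n-1},\dots,v_1$ in turn yields $\|Z_n\|_q\le(1+\varepsilon_n)e^{n\Delta}$. By (1),

$$D_q(P_{V^n}\|P_V^n)\le q'\,[\,n\Delta_q(\rho)+\varepsilon_n\,].$$

For small $\gamma$, the choice $\rho=R-5\gamma$ is admissible for all large $n$. Letting $n\to\infty$ and then $\gamma\downarrow0$ proves the limit in Theorem 2. If $R>R_q$, choose $\gamma$ so that $\rho\ge R_q$. Then $\Delta_q(\rho)=0$ and the divergence is at most $q'\varepsilon_n$. ∎

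### C. Proof of Theorem 3

Let $\mathcal K$ be the convex hull of the functions $L_u$. Let $\mathcal F$ be its smallest face containing the constant function $1$. This face is compact and has $1$ in its relative interior. It consists of the points of $\mathcal K$ that carry positive weight in some convex combination equal to $1$ [16, Section 18]. Hence $\mathcal U_0=\{u:L_u\in\mathcal F\}$ is compact, and $\mathcal F$ is the convex hull of $\{L_u:u\in\mathcal U_0\}$. Moreover, there is $\tau>0$ such that

$$g\in\operatorname{span}(\mathcal F-1),\quad\|g\|_\infty\le\tau\quad\Longrightarrow\quad1+g\in\mathcal F. \tag{16}$$

If $P_{V^n}=P_V^n$, the conditional law of $U_i$ given any $v^{i-1}$ induces $P_V$. Thus $U_i\in\mathcal U_0$ almost surely, and we may assume $\mathcal U=\mathcal U_0$. Normalizing $c$ in (4) gives $1/\omega(s)=\min_P\|G_{P,s}\|_\infty$, so now $R_{\rm ex}=R_\infty$. Lemma 1 with $q=\infty$ gives $H(W)\ge H_s(W)\ge nr_\infty(s)$ for all $s>1$. This is the converse.

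For achievability, take the code of Section IV-B with $q=\infty$, $\rho=R_{\rm ex}$ and the least admissible $k$. Then $\Delta=0$ and $b^{(i)}\equiv1$. Put $C_1\triangleq\Lambda e^{\rho+\gamma}$, and require in addition that $\eta\le\min\{\kappa,\tau/C_1\}$.

We will mix this code with a rarely used correcting code, as in the mixture decomposition of [6], [7]. In the common information problem, any residual distribution can be generated. Here the residual must be produced through a noisy channel, so we have to control the increments of $Z_i$.

By (9), $\sum_uP_s(u)L_u\,(L_ue^{-\rho-\gamma})^\lambda\le1$ pointwise. Using $y^\lambda\ge1+\lambda\log y$, we get

$$G_{P_s,1}\le1+\lambda\sum_uP_s(u)L_u\log\frac{e^{\rho+\gamma}}{L_u}\le1+\lambda e^{\rho+\gamma}.$$

As $G_{P_s,1}$ has mean one, it follows that $\|G_{P_s,1}-1\|_\infty\le C_1\lambda$. Bernoulli's inequality gives $\lambda(x)\le\kappa x^\eta\le\eta(\varphi(x)-1)$. Hence

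$$\|G_{P_s,1}-1\|_\infty\le\tau(\varphi(x)-1)\qquad\text{for }s=1+\lambda(x). \tag{17}$$

Fix $v^i$. The increment

$$Z_{i+1}(v^i,\cdot)-Z_i=\sum_w\pi_i(w)(L_{u_w}-1)$$

lies in $\operatorname{span}(\mathcal F-1)$. Let $T\triangleq1+\varepsilon_n+Ce^{-n\gamma}/\tau$. Then

$$
\begin{aligned}
\|Z_{i+1}(v^i,\cdot)-Z_i\|_\infty&\overset{(a)}\le\tau\sum_w\pi_i(w)\big[\varphi(x_i(w))-1\big]+Ca_i\\
&=\tau(\Phi_i-Z_i)+Ca_i\ \overset{(b)}\le\ \tau(T-Z_i),
\end{aligned}\tag{18}
$$

where (a) follows from (12), (14) and (17), and (b) from (15).

Define $\tilde Z_i\triangleq(T-Z_i)/(T-1)$. Then $\tilde Z_0=1$, and $\tilde Z_i>0$ because $Z_i\le\Phi_i<T$. By (16) and (18),

$$\frac{\tilde Z_{i+1}(v^i,\cdot)}{\tilde Z_i(v^i)}=1-\frac{Z_{i+1}(v^i,\cdot)-Z_i}{T-Z_i}\in\mathcal F.$$

This ratio therefore equals $G_{P,1}$ for some input distribution $P$ depending on $v^i$. A randomized encoder that draws $U_{i+1}$ from this $P$ has output law $\tilde Z_nP_V^n$.

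Drawing the inputs for all histories in advance shows that this law is a mixture of output laws of deterministic feedback encoders. By Carathéodory's theorem, $|\mathcal V|^n$ of them suffice. Call this mixture the correcting code.

Let the seed select the original code with probability $1/T$, and the correcting code otherwise. The output likelihood ratio is

$$\frac1TZ_n+\Big(1-\frac1T\Big)\tilde Z_n=1,$$

so the output is exactly i.i.d. The entropy of the seed satisfies

$$H(W)\le\log2+\log M+(T-1)\,n\log|\mathcal V|\le n(R_{\rm ex}+4\gamma)+O(1).$$

Since $\gamma>0$ is arbitrary, the proof is complete. ∎

### D. Proof of Theorem 4

(a) We have $r_q(q)=\min_uD_q(u)$, so Lemma 2 gives $R_q\ge R_q^-$. An encoder may ignore the feedback, so $R_q\le R_q^{\rm nf}$. It remains to rule out $R_q^-<R_q=R_q^{\rm nf}$.

Suppose this holds. The function $r_q$ is upper semicontinuous on $(1,q]$, being a minimum of continuous functions. By (7), $\limsup_{s\downarrow1}r_q(s)\le I^*<R_q$. Also $r_q(q)<R_q$. Hence $R_q=r_q(s)$ for some $s\in(1,q)$.

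Write the norm in (2) in its dual form and apply the minimax theorem. This gives $h\ge0$ with $\|h\|_q\le1$ such that

$$e^{(s-1)R_q}\le\langle h^{q-s}L_u^s\rangle\qquad\text{for all }u. \tag{19}$$

With $\theta\triangleq\frac{q-s}{q-1}\in(0,1)$, we have $h^{q-s}L_u^s=(h^{q-1}L_u)^\theta(L_u^q)^{1-\theta}$. Hölder's inequality then gives

$$(s-1)R_q\le\theta\log\langle h^{q-1}L_u\rangle+(s-1)D_q(u).$$

Average this over a distribution in $\mathcal P$ attaining $R_q^{\rm nf}$. By concavity of the logarithm,

$$(s-1)R_q\le\theta\log\langle h^{q-1}\rangle+(s-1)R_q^{\rm nf}.$$

So $\langle h^{q-1}\rangle\ge1\ge\langle h^q\rangle$, which forces $h\equiv1$. Then (19) gives $R_q\le\min_uD_s(u)\le\min_uD_q(u)\le R_q^-$, a contradiction.

(b) Let $u_0$ satisfy $D(u_0)=I^*-\zeta$ with $\zeta>0$. There is a constant $A$ such that $\langle L_u^{1+\lambda}\rangle\le1+\lambda D(u)+A\lambda^2$ for all $u$ and all $\lambda\in[0,1]$. Put $K\triangleq\max\{1,(A+1)/\zeta\}$. For $1<s\le q\le1+1/K$ and $\lambda=s-1$, let $P$ be the mixture that gives weight $1-K\lambda$ to $P^*$ and weight $K\lambda$ to $u_0$. Then

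$$\langle G_{P,s}\rangle\le1+\lambda I^*-\lambda^2.$$

The function $g\triangleq G_{P,s}/\langle G_{P,s}\rangle-1$ has mean zero. It satisfies $\|g\|_\infty\le A_1\lambda$, with $A_1$ independent of $s$ and $q$.

For $\alpha\in[1,2]$ and $|z|\le\frac12$, Taylor's theorem gives $(1+z)^\alpha\le1+\alpha z+2(\alpha-1)z^2$. Apply this with $\alpha=q/s$. When $A_1(q-1)\le\frac12$, we obtain

$$\log\|G_{P,s}\|_{q/s}\le\lambda I^*-\lambda^2+2(q-1)A_1^2\lambda^2.$$

For $q$ close enough to one, this gives $r_q(s)\le I^*$ for all $s\in(1,q]$. Lemma 2 completes the proof. ∎

### E. Proof of Theorem 5

All point masses are product measures and $P_V$ is positive, so $\mathcal U_0=\mathcal U$. Fix $t=1/s\in(0,1)$ and define

$$N(\alpha)\triangleq\big[(1+\alpha)^t+(1-\alpha)^t\big]^s,\qquad F(m)\triangleq N(\sqrt m)^2.$$

The $s$-th power of a distribution on $\{\pm1\}$ has the form $(1+\alpha x)/N(\alpha)$ with $|\alpha|\le1$. So (4) asks for the maximum of $\sum_ud_uN(\alpha_u)N(\alpha'_u)$ over $d_u\ge0$, subject to

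$$\sum_ud_u(1+\alpha_ux)(1+\alpha'_uy)\le P_V(x,y)^s.$$

Any slack can be filled with point masses, so we may assume equality. With $a\triangleq(\frac{1-p}2)^s$ and $b\triangleq(\frac p2)^s$, equality implies

$$\sum_ud_u=d\triangleq\frac{a+b}2,\qquad\frac1d\sum_ud_u\alpha_u\alpha'_u=\mu\triangleq\frac{a-b}{a+b}.$$

Lemma 6 (in the appendix) and Jensen's inequality give $\omega(s)\le dF(\mu)$. The two inputs $\alpha=\alpha'=\pm\sqrt\mu$, each with weight $d/2$, attain this value.

Write $\sqrt\mu=\tanh(\chi/2)$, so that $\cosh\chi=a/b=e^{J/t}$. Using $d(1-\mu)=b$, we find

$$\omega(s)=b\,[\,2+2\cosh t\chi\,]^s=[\,p+p\cosh t\chi\,]^s.$$

Theorem 3 now gives (6).

For the second claim, let

$$A(x)\triangleq\operatorname{arccosh}e^x,\qquad h(t)\triangleq tA(J/t),\qquad g(t)\triangleq\log(1+\cosh h(t)).$$

The expression maximized in (6) is $\frac{g(1)-g(t)}{1-t}$. If $g$ is convex on $(0,1]$, its supremum is

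$$g'(1)=\sqrt{1-2p}\,A(J)-(1-p)J=\log2+h_2(p)-2h_2\Big(\frac{1-\sqrt{1-2p}}2\Big),$$

where $h_2$ is the binary entropy. This is Wyner's value for the source [1].

It remains to check convexity for $J\ge\log19$. We have $(1+\cosh h)g''=h'^2+h''\sinh h$. With $x=J/t\ge J$,

$$h'(t)=A(x)-xA'(x),\qquad h''(t)=-\frac{x^3e^{-2x}}{J(1-e^{-2x})^{3/2}}.$$

Since $A$ is concave, $A(x)-xA'(x)$ increases with $x$. At $x=\log19$ it exceeds $0.688$. Hence $h'^2>0.47$, and $h(t)\le h(1)=A(J)$. Also, $|h''|$ decreases in $x$ for $x\ge\frac32$. Therefore

$$|h''|\sinh h\le|h''(1)|\sinh A(J)=\frac{J^2}{2\sinh J}.$$

The right side decreases for $J\ge2$ and is below $0.46$ at $J=\log19$. Thus $g''>0$. ∎

## V. Conclusion and Discussion

We determined the Rényi resolution of every order above one, and the exact resolution, for block codes with feedback over memoryless channels with finite outputs. The invariance of the resolution under feedback, proved in [9] for Kullback–Leibler divergence, can fail at orders arbitrarily close to one. Without feedback, the codewords must essentially all have compositions in $\mathcal P$. With feedback, a seed value that has become too likely can move to less revealing inputs, while the others keep the output distribution correct. This is why the minimum in (2) is unconstrained.

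Several questions are not settled here. We have not optimized the exponent with which the divergence vanishes in Theorem 2. Our exact codes use a seed that is uniform only outside an event of exponentially small probability, and we do not know the least *number* of seed values that allows an exact output. The encoder also tracks exponentially many scores. Finally, the rounding in Lemma 5 relies on the output alphabet being finite, so continuous outputs require a further argument.

## Appendix

**Lemma 6.** *Let $t=1/s\in(0,1)$, and let $N$ and $F$ be as in Section IV-E. Then $N(\alpha)N(\alpha')\le F(|\alpha\alpha'|)$ for all $\alpha,\alpha'\in[-1,1]$, and $F$ is decreasing and concave on $[0,1]$.*

*Proof.* The binomial coefficients $\binom t{2j}$, $j\ge1$, are negative. Expanding the logarithm therefore gives

$$\log N(\alpha)=s\log2-\sum_{j\ge1}e_j\alpha^{2j},\qquad e_j\ge0.$$

The first claim follows from $\alpha^{2j}+\alpha'^{2j}\ge2|\alpha\alpha'|^j$, with the endpoints covered by continuity.

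For the other claims, put $\sqrt m=\tanh z$ with $z>0$, and $y\triangleq(1-t)z$. Then $F=4^s\cosh^{2s}(tz)/\cosh^2z$, and

$$-F'(m)=4^s\cosh^{2s-1}(tz)\,\frac{\sinh y}{\sinh z}>0.$$

So $F$ is decreasing. For concavity it suffices to show that

$$z\frac{d}{dz}\log(-F')=(z+y)\tanh(z-y)-(z\coth z-y\coth y)$$

is non-negative. By the partial fraction expansions of $\coth$ and $\tanh$,

$$
\begin{aligned}
z\coth z-y\coth y&=\sum_{j\ge1}\frac{2j^2\pi^2(z^2-y^2)}{(z^2+j^2\pi^2)(y^2+j^2\pi^2)}\\
&\le\sum_{j\ge1}\frac{2(z^2-y^2)}{(z-y)^2+(j-\frac12)^2\pi^2}=(z+y)\tanh(z-y).\qquad∎
\end{aligned}
$$

## References

[1] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[2] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[3] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

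[4] L. Yu and V. Y. F. Tan, "Rényi resolvability and its applications to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

[5] L. Yu, "Rényi resolvability, noise stability, and anti-contractivity," arXiv:2402.07660, 2024.

[6] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," in *Proc. IEEE ISIT*, 2014.

[7] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, vol. 66, no. 6, 2020.

[8] D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 1976.

[9] M. Bastani Parizi and E. Telatar, "On channel resolvability in presence of feedback," arXiv:1607.02298, 2016.

[10] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, 1956.

[11] S.-B. Li, K. Li, and L. Yu, "Two-parameter Rényi information quantities with applications to privacy amplification and soft covering," arXiv preprint, 2025.

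[12] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

[13] E. R. Berlekamp, "Block coding with noiseless feedback," Ph.D. dissertation, MIT, 1964.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, 1956.

[15] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, no. 1, 1969.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
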